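# Report, Then Draw: Optimal Minimax Group Fairness for Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Diana, Sharifi-Malvajerdi and Vakilian showed that minimax fair strategic classification becomes convex when the learner draws its classifier at random and reveals it before the agents move. For general costs, their learner needs an oracle for strategic learning. It competes with the best lottery over classifiers, whose error can be large even when the true features determine the label. We add one step to their game: before the draw, each agent makes a free and unverified report.

For every norm cost on $\mathbb R^d$, this step reduces strategic learning to ordinary learning. Any predictor can be deployed so that the truth is each agent's only optimal report. Her acceptance probability is then within $1/(d+1)+\delta$ of the prediction at her true features, for any $\delta>0$. For the Euclidean norm, no interactive protocol improves on the order $1/d$.

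We then let groups have different costs and lie about their membership. When features come in categories of at least $m$ equally priced features, we determine the best worst-case guarantee up to $1/(m+1)$. A non-strategic minimax error $\nu$ becomes $\rho+(1-2\rho)\nu$, where $\rho$ is the value of a convex program that depends only on the costs. It vanishes exactly when every group has a direction in which no other group is cheaper. If one of two groups is cheaper in every direction, then $\rho=s/(s+S)$, where $s$ and $S$ are its smallest and largest relative discounts. Finally, for weighted Euclidean costs, we characterize the individual decision rules that any protocol can enforce.

## 1 Introduction

A classifier that makes decisions about people changes the data it later sees. If a lender rewards low card utilization, applicants open more cards. If a college rewards test scores, applicants hire tutors. These responses are cheaper for some groups than for others, so the errors they cause fall unevenly. For a linear rule and a single known cost there is a simple repair: move the boundary by the distance that an agent can afford. Other rules have no such repair in general, and the literature has mostly aimed at the best error that remains after manipulation.

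Diana, Sharifi-Malvajerdi and Vakilian [DSV24] ask whether a rule can stay accurate under manipulation while also being fair to groups with different costs. Their answer for general costs rests on the order of moves. If the learner reveals its random classifier before the agents respond, every group's error is linear in the lottery, and minimax fairness reduces to weighted strategic learning. Two difficulties remain. The strategic learning oracle is rarely available, and their experiments replace it with a heuristic. Also, the best lottery may be far worse than what the learner could do if it saw the true features.

We address both by letting the agent speak first. Suppose that the cost is a norm on $\mathbb R^d$ and that acceptance is worth $1$. The agent reports features $\hat x$. If the desired rule accepts $\hat x$, the learner draws a uniform point from the unit ball around $\hat x$, shows it to her, and accepts her if she moves there. Otherwise the learner accepts her with probability $1/(d+1)$ and asks nothing of her.

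A truthful agent can always reach her target. Most of the volume of a ball is near its boundary, so her expected utility is exactly $1/(d+1)$. For a liar the ball is off center, and her utility is smaller. Lying therefore never pays, however complicated the rule is and however close she is to its boundary. This paper works out how far the idea extends to unequal costs.

### 1.1 Summary of Contributions

- **A reduction to ordinary learning.** Suppose that all agents have the same norm cost on some $m$-dimensional subspace. Their other costs may be unequal and unknown. Then any predictor can be deployed truthfully, adding at most $1/(m+1)+\delta$ to the error of each group (Theorem 3.4). This needs no strategic oracle, no bound on the strategic VC dimension, and no assumption on the distribution.

- **A matching lower bound.** For the Euclidean cost there is a distribution with zero non-strategic error on which every protocol has error $\Omega(1/d)$. On the same distribution, every transparent lottery of [DSV24] has constant error (Theorem 3.6).

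- **The price of unequal costs.** For arbitrary group norms and unverified membership, one family of convex programs bounds the optimal worst-case minimax error from both sides (Theorems 4.2 and 4.3). The bounds differ by at most $1/(m+1)+\delta$ when features come in categories of size at least $m$. The upper bound is transparent, while the lower bound allows secret randomness and many rounds.

- **The enforceable rules.** For weighted Euclidean costs with large categories, general protocols enforce the same rules as deterministic classifiers with one extra feature per category, up to a vanishing slack (Theorem 5.1). In the experimental setting of [DSV24], the report turns the non-convex family of strategic halfspaces into a convex cone (Theorem 5.2).

These results use the extra report, so they do not improve the bounds of [DSV24] inside the original game. They also make qualified agents spend effort. Section 6 discusses how much of this effort is unavoidable.

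### 1.2 Related Work

**Strategic Classification.** Hardt et al. [HMPW16] give efficient learners for separable costs and prove hardness for general ones. Sundaram et al. [SVXY23] introduce the strategic VC dimension, and Filmus et al. [FMN+26] study when a learnable class stays learnable under manipulation. For linear rules and one known cost, shifting the boundary recovers the non-strategic error (see [RR24]). Secret randomization is studied in [BG20, GG25], and revealed randomization in [ABY23, DSV24]. Braverman and Garg [BG20] give a three-point example in which a small chance of acceptance keeps unqualified agents from moving. We use the same device.

**Fairness in Strategic Settings.** Minimax group fairness is studied without manipulation in [MBS20, DGK+21] and with it in [DSV24]. The papers [HIV19, MMDH19] show how unequal costs lead to unequal errors and burdens. Beyhaghi et al. [BCH+23] design randomized screening rules for agents with unequal budgets.

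**Mechanism Design.** A report followed by a random recommendation is Myerson's canonical form of a mechanism [Mye82]. The closest model to ours is that of Perez-Richet and Skreta [PS24], who allow reports and random score recommendations and solve one-dimensional approval problems. Qiu and Shan [QS25] study pairs of tests in two dimensions. Screening through wasted effort goes back to [NZ82] (see also [HR08]). Using lotteries to remove the gains from private information goes back to [CM88]. Lemma 3.2 is a form of Anderson's inequality [And55], and we break ties with Brier's scoring rule [Bri50]. To our knowledge, the resulting reduction, its dependence on the dimension, and the characterizations for unequal costs are new.

## 2 Model and Preliminaries

An agent has features $x\in\mathbb R^d$, a group $g\in[G]$ and a label $y\in\{0,1\}$. These are drawn from a distribution $D$ with group conditionals $D_g$. Moving from $x$ to $z$ costs her $c_g(z-x)$, where
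$$c_g(u)=\|u\|_g^p .$$
Here $\|\cdot\|_g$ is an arbitrary norm and $p\ge1$ is common to all groups. She maximizes her acceptance probability minus her expected cost. We write $|\cdot|$ for the Euclidean norm, $t_+=\max(t,0)$, and
$$\eta_m=\frac{p}{m+p}.$$

**Definition 2.1 (The Report-Then-Draw Game).**

1. The learner publishes a *menu*, which is a set of lotteries over classifiers.
2. The agent selects a lottery, at no cost.
3. The learner draws a classifier $h$ from this lottery and shows it to her.
4. The agent moves to a point $z$ and receives the decision $h(z)$.

The learner observes neither $x$ nor $g$, and everyone faces the same menu. A menu with one lottery is the transparent game of [DSV24]. When the lotteries are indexed by feature vectors or groups, we call the agent's selection a *report*.

**Definition 2.2 (Error Rates).** Let $A(x,g)$ be the acceptance probability of an agent who plays optimally. A *predictor* is a measurable function $f:\mathbb R^d\times[G]\to[0,1]$. The strategic error of group $g$ and the non-strategic error of $f$ on it are
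$$\ell_g=\mathbb E_{D_g}|A(x,g)-y|,\qquad \mathrm{err}_g(f)=\mathbb E_{D_g}|f(x,g)-y| .$$

The learner wants to minimize $\max_g\ell_g$.

### 2.1 Learning Theory and Convexity Preliminaries

We identify a lottery in $\Delta(\mathcal H)$ with the predictor $x\mapsto\mathbb E\,h(x)$.

**Theorem 2.3 ([DGK+21]; Algorithm 2 of [DSV24] without manipulation).** Let $\mathcal H$ have VC dimension $d_{\mathcal H}$. Suppose that a sample of size $n$ contains $\Omega((d_{\mathcal H}\log n+\log(G/\beta))/\epsilon^2)$ points of each group. Then $O(\log(2G)/\epsilon^2)$ calls to an ordinary weighted ERM oracle find, with probability $1-\beta$, a lottery in $\Delta(\mathcal H)$ that minimizes $\max_g\mathrm{err}_g$ up to $\epsilon$.

**Theorem 2.4 ([Pré73]).** If $F(u,z)$ is jointly log-concave, then $\int F(u,z)\,dz$ is log-concave in $u$.

### 2.2 Game Theory Preliminaries

Our lower bounds cover more than menus. In a *protocol*, the learner commits to any finite-round exchange of free messages, using public or secret coins. At some point the agent submits one feature vector and pays for it. At the end the learner accepts or rejects.

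For each type $\theta=(x,g)$ we assume that an optimal strategy exists and fix one. Let $U(\theta)\le A(\theta)$ be its utility and $Z_\theta$ the vector it submits. Let $Q_\theta$ be the acceptance probability conditioned on everything the agent knows when she submits, so that $A(\theta)=\mathbb E Q_\theta$.

**Lemma 2.5 (Imitation).** For all types $\theta=(x,g)$ and $\theta'=(x',g')$,
$$U(\theta')\ge\mathbb E\big(Q_\theta-c_{g'}(Z_\theta-x')\big)_+ .$$
Equality holds for $\theta'=\theta$, and $c_g(Z_\theta-x)\le Q_\theta$ almost surely.

*Proof.* Type $\theta'$ can follow the strategy of $\theta$ until the moment of submission. She continues if $Q_\theta$ covers her cost, and otherwise submits $x'$ for free. This proves the inequality. For $\theta'=\theta$, the left side is the same expectation without the positive part, which gives the other two claims. ∎

## 3 A Shared Cost: A Truthful Menu for Any Predictor

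**Assumption 3.1.** The learner knows an $m$-dimensional subspace $E$ on which all cost functions agree, and it knows their common restriction $c$ to $E$.

With a single cost function we can take $m=d$. If membership can be verified, we can treat each group separately and again take $m=d$. In general the assumption asks only for $m$ features that everyone finds equally hard to change. The agents' values of these features are private and may be informative.

Our menus use three kinds of classifier: accept everyone, reject everyone, and accept a single target point. For a random vector $Z$, the *challenge $Z$ at $\hat x$* shows the target $\hat x+Z$. An agent moves to it when the cost is below $1$. Her utility is therefore $W_g(Z,\hat x-x)$, where
$$W_g(Z,u)=\mathbb E\big(1-c_g(u+Z)\big)_+ .$$
Call $Z$ *centered* if $Z=0$ or $Z$ has an even log-concave density on a linear subspace.

**Lemma 3.2 (Centered Challenges Reward the Truth).** If $Z$ is centered, then $W_g(Z,u)\le W_g(Z,0)$ for all $g$ and $u$. If $Z$ is a standard Gaussian on $\mathbb R^d$, the inequality is strict for $u\ne0$.

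*Proof.* The function $(1-c_g)_+$ is even and log-concave. By Theorem 2.4, so is $W=W_g(Z,\cdot)$. Hence $W(0)\ge\sqrt{W(u)W(-u)}=W(u)$.

In the Gaussian case $W$ is positive and real analytic, and it tends to $0$ at infinity. If $W(u)=W(0)$ with $u\neq0$, then $W$ is constant on the segment $[0,u]$ by log-concavity. It is then constant on the whole line, a contradiction. ∎

**Lemma 3.3 (The Value of a Ball).** Let $E$ be any $m$-dimensional subspace and $t\in[0,1]$. Let $Z$ be uniform on $\{z\in E:c_g(z)\le t\}$. If $c_{g'}\ge\kappa c_g$ on $E$ for some $\kappa\ge0$, then
$$W_{g'}(Z,0)\le\eta_m+(1-\eta_m)(1-t\kappa)_+ .$$
Equality holds for $g'=g$ and $\kappa=1$. A truthful member of group $g$ passes this challenge almost surely.

*Proof.* By scaling of volumes, $c_g(Z)$ is distributed as $tB$, where $\Pr[B\le b]=b^{m/p}$ for $b\in[0,1]$. So $B<1$ almost surely and $\mathbb EB=1-\eta_m$. Therefore
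$$W_{g'}(Z,0)\le\mathbb E(1-t\kappa B)_+\le 1-(1-\eta_m)\min(1,t\kappa),$$
which is the stated bound. Both steps are equalities for $g'=g$ and $\kappa=1$. ∎

> **Algorithm 1: Truthful Menu, Shared Cost**
>
> **Input:** a predictor $f:\mathbb R^d\to[0,1]$, a parameter $\delta\in(0,1)$, and a report $\hat x$.
>
> 1. With probability $\delta$, issue a standard Gaussian challenge at $\hat x$ and stop.
> 2. With probability $f(\hat x)$, issue at $\hat x$ the challenge that is uniform on $\{z\in E:c(z)\le1\}$, and stop.
> 3. Accept with probability $\eta_m$, and otherwise reject.

**Theorem 3.4 (Guarantees of Algorithm 1).** Under Assumption 3.1, for every $f$, the unique optimal report of every agent is $\hat x=x$. Moreover,
$$\big|A(x,g)-\big(\eta_m+(1-\eta_m)f(x)\big)\big|\le\delta .$$
In particular, $\ell_g\le\mathrm{err}_g(f)+\eta_m+\delta$ for every distribution and every group.

*Proof.* Let $\Gamma$ and $Z$ be the challenges of steps 1 and 2, and let $u=\hat x-x$. The report $\hat x$ has utility
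$$\delta W_g(\Gamma,u)+(1-\delta)\big[f(\hat x)W_g(Z,u)+(1-f(\hat x))\eta_m\big].$$
By Lemmas 3.2 and 3.3, $W_g(Z,u)\le W_g(Z,0)=\eta_m$. So the bracket is at most $\eta_m$, with equality at $u=0$. The first term is maximized only at $u=0$. A truthful agent passes $Z$ almost surely, which gives the acceptance probability. ∎

Combining this with Theorem 2.3 removes the strategic oracle.

**Corollary 3.5.** Under Assumption 3.1, the sample and the ordinary ERM calls of Theorem 2.3 yield, with probability $1-\beta$, a menu with
$$\max_g\ell_g\le\inf_{f\in\Delta(\mathcal H)}\max_g\mathrm{err}_g(f)+\eta_m+\epsilon+\delta .$$

Theorem 3.4 holds agent by agent, so it also covers intersecting groups and separate false positive and false negative rates. Every group's predictions pass through the same affine map, so demographic parity and equalized odds are preserved up to $2\delta$. The reports also supply the learner with unmanipulated features, which [DSV24] assume to be available.

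The next theorem shows that the loss has the right order, and that transparency without a report cannot achieve it. Its proof is in Appendix A.

**Theorem 3.6 (Lower Bound).** Let $G=1$ and $c(u)=|u|$. There is a finitely supported distribution whose label is a function of the features, on which:

1. every protocol has error at least $1/(512d)$;
2. every menu with a single lottery has error at least $1/13$.

## 4 Unequal Costs: The Optimal Minimax Guarantee

We now drop Assumption 3.1. As in [DSV24], the learner knows the functions $c_g$ but does not see the group of the agent it classifies. Groups with identical costs cannot be told apart, so we merge them and require predictors to treat them alike. Our upper bound is pointwise, so it still applies to each original group.

The plan has three steps.

1. By Lemma 3.2, centered challenges favor a true report of the features under all cost functions at once.
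2. Each group must be indifferent between its treatment after a positive prediction and after a negative one. It must also prefer these to the treatment of other groups. We write these conditions as a convex program.
3. We show that every protocol gives a nearly feasible solution of this program.

For a group $g$, a subspace $E$ and $t\in[0,1]$, define
$$o(g,E,t)=\Big(1,\ \big((1-t\kappa_{g'})_+\big)_{g'\in[G]}\Big),\qquad \kappa_{g'}=\min_{u\in E\setminus\{0\}}\frac{c_{g'}(u)}{c_g(u)} .$$
This vector describes sure acceptance in return for a move in $E$ that costs group $g$ exactly $t$. Its last $G$ coordinates bound what each group gains from such a move. Let
$$P_g^m=\mathrm{conv}\big(\{0\}\cup\{o(g,E,t):\dim E=m,\ t\in[0,1]\}\big).$$
This set is compact, because $o$ is continuous in $(E,t)$. We call its elements $(a,v)\in\mathbb R\times\mathbb R^G$ *offers*.

**Definition 4.1 (The Screening Program).** Let $\rho_m$ be the minimum of $\max_{g,y}|a^{g,y}-y|$ over offers $(a^{g,y},v^{g,y})\in P^m_g$, for $g\in[G]$ and $y\in\{0,1\}$, and numbers $U_1,\dots,U_G$, subject to
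$$v^{g,y}_g=U_g,\qquad v^{g,y}_{g'}\le U_{g'}\qquad\text{for all }g,g',y .$$

Taking every offer to be $\frac12o(g,E,0)$ shows that $\rho_m\le\frac12$. The program involves neither the data nor the predictor. Proofs for this section are in Appendix B.

### 4.1 Upper and Lower Bounds

> **Algorithm 2: Truthful Menu, Unequal Costs**
>
> **Input:** a predictor $f$, an optimal solution of the program for $\rho_m$, a parameter $\delta\in(0,1)$, and a report $(\hat x,\hat g)$.
>
> 1. With probability $\delta$, run the tie-breaking lottery of Lemma B.1 and stop.
> 2. Mix the two offers of $\hat g$ into an offer $(a,v)$ with $a=\rho_m+(1-2\rho_m)f(\hat x,\hat g)$. Write it as a finite sum $\sum_i\pi_i\,o(\hat g,E_i,t_i)$ with $\pi_i\ge0$.
> 3. With probability $\pi_i$, issue at $\hat x$ the challenge that is uniform on $\{z\in E_i:c_{\hat g}(z)\le t_i\}$.
> 4. With the remaining probability $1-a$, accept with probability $\eta_m$ and otherwise reject.

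**Theorem 4.2 (Guarantees of Algorithm 2).** For all costs, all $m\le d$ and every predictor $f$, the unique optimal report of every agent is her true pair $(x,g)$. Her acceptance probability is within $\delta$ of
$$\eta_m+(1-\eta_m)\big(\rho_m+(1-2\rho_m)f(x,g)\big).$$
Hence, for every distribution and every group,
$$\ell_g\le\rho_m+(1-2\rho_m)\,\mathrm{err}_g(f)+\eta_m+\delta .$$

**Theorem 4.3 (Lower Bound).** For all costs, all $\nu\in[0,\frac12]$ and all $\epsilon>0$, there is a distribution on which some halfspace has non-strategic error $\nu$ in every group, while every protocol has
$$\max_g\ell_g\ge\rho_1+(1-2\rho_1)\nu-\epsilon .$$

### 4.2 The Value of the Program

We say that the costs have *categories of size $m$* if the coordinates split into blocks $u=(u_1,\dots,u_J)$, each of dimension at least $m$, and every $c_g(u)$ depends only on $(\|u_1\|_q,\dots,\|u_J\|_q)$ for a fixed $q\ge1$. For example, each group may have its own price for each category in a weighted $\ell_q$ norm.

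**Proposition 4.4.**

1. $\rho_m=0$ if and only if every group has an $m$-dimensional subspace on which no other group's cost is smaller than its own.
2. Always $\rho_1\le\rho_m$. Equality holds if the costs have categories of size $m$.
3. Let $G=2$, and suppose that the discount $\mathrm{disc}(u)=1-c_2(u)/c_1(u)$ is positive for all $u\neq0$. Define
$$s_m=\min_{\dim E=m}\ \max_{u\in E\setminus\{0\}}\mathrm{disc}(u),\qquad S_m=\max_{\dim E=m}\ \min_{u\in E\setminus\{0\}}\mathrm{disc}(u).$$
If $s_m\le S_m$, which always holds for $m=1$, then $\rho_m=s_m/(s_m+S_m)$.
4. If $c_g(u)=\sum_jk_{gj}\|u_j\|_p^p$ with all $k_{gj}>0$, then $\rho_1$ is the value of a linear program of size polynomial in $G$ and $J$.

Part 2 makes the two theorems meet.

**Corollary 4.5 (The Optimal Minimax Guarantee).** Suppose that the costs have categories of size $m$, and let $\rho=\rho_1$. Given a predictor with non-strategic error at most $\nu\le\frac12$ in every group, the best minimax error that a protocol can guarantee lies between
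$$\rho+(1-2\rho)\nu\qquad\text{and}\qquad\rho+(1-2\rho)\nu+\eta_m .$$

When $\rho_m=0$, the guarantee is nearly optimal for *each* distribution. The function $A$ is itself a predictor, so no protocol gives a group less than its Bayes error. Algorithm 2, run on the Bayes predictor, comes within $\eta_m+\delta$ of this for all groups at once. It therefore nearly minimizes both the maximal and the overall error, the two quantities in the objectives of [DSV24].

Part 3 shows that the worst case depends on how uniform an advantage is, and not on its size. With two categories, on which one group pays 1% less and 50% less, we have $\rho=1/51$. If it pays 1% less on everything, then $\rho=1/2$.

## 5 Weighted Euclidean Costs: The Enforceable Rules

The experiments of [DSV24] use the costs $|z-x|/\tau_g$ with unequal budgets $\tau_g$. These discounts are uniform, so no protocol can enforce every rule. We now determine which rules can be enforced. Proofs are in Appendix C.

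Let the features form $J$ categories of size at least $m$. A type $\theta=(x,k)$ has private prices $k\in\mathbb R^J_{>0}$ and pays $(\sum_jk_j|z_j-x_j|^2)^{1/2}$ to reach $z$. Any number of different price vectors may occur. For a closed set $M\subseteq\mathbb R^d\times\mathbb R_{\ge0}^J$, define
$$L_M(\theta)=\inf_{(z,r)\in M}\Big(\sum_jk_j\big(|z_j-x_j|^2+r_j^2\big)\Big)^{1/2}.$$
Imagine adding to each category one feature whose true value is zero for everyone. Then $M$ is a deterministic classifier on the enlarged space, and it accepts the types with $L_M(\theta)<1$.

**Theorem 5.1 (Characterization).** Let $0<\epsilon<\frac13$.

1. Suppose that $2e^{-m\epsilon^2/2}\le\epsilon$, which allows $\epsilon=O(\sqrt{\log m/m})$. For every $M$ there is a menu with $A(\theta)\ge1-\epsilon$ whenever $L_M(\theta)<1-3\epsilon$, and $A(\theta)=3\epsilon$ whenever $L_M(\theta)\ge1-\epsilon$.
2. For every protocol there is a set $M$ with $L_M(\theta)\le1$ whenever $A(\theta)\ge1-\epsilon$, and $L_M(\theta)\ge1-2\epsilon$ whenever $A(\theta)\le\epsilon$.

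For halfspaces the slack can be removed. Here we let an indifferent agent choose the lottery that asks for no move.

**Theorem 5.2 (Halfspaces).** Let $d\ge2$, and let agents have costs $|z-x|/\tau$ with private budgets $\tau>0$. For all $w\in\mathbb R^d$, $b\in\mathbb R$ and $\alpha>0$ with $\alpha\ge|w|$, there is a menu that accepts with probability $1$ if
$$\langle w,x\rangle+b+\alpha\tau>0,$$
and with probability $1/d$ otherwise.

A published halfspace produces exactly the rule with $\alpha=|w|$. This constraint is non-convex, and strategic risk minimization over halfspaces is NP-hard when the agents' stakes are arbitrary [SVXY23]. Theorem 5.2 relaxes the constraint to the convex cone $\alpha\ge|w|$. If some published halfspace is correct on the sample, a rule that is correct on it can therefore be found by second-order cone programming. These rules have VC dimension at most $d+2$, and deploying one adds at most $1/d$ to each group's error.

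## 6 Conclusion and Discussion

One unverified report before a transparent draw reduces fair strategic learning to fair learning without manipulation. The loss has two parts: one that vanishes with the dimension, and one that is determined by the groups' relative costs.

The main drawback is effort. Under Algorithm 1, a qualified agent spends almost the whole value of acceptance. Near the decision boundary this cannot be avoided. For $p=1$, Lemma 2.5 gives $U(x,g)\le U(x',g)+c_g(x-x')$. So if $A(x,g)\ge1-\epsilon$ and $A(x',g)\le\epsilon$, the first agent's expected cost is at least $1-2\epsilon-c_g(x-x')$ in every protocol. The best tradeoff between error and total effort remains open.

We have assumed risk-neutral agents who know their features, and costs that are symmetric and translation invariant. This excludes the one-sided separable costs of [HMPW16, DSV24]. For costs without large categories, a gap also remains between $\rho_1$ and $\min_m(\rho_m+\eta_m)$.

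## A Missing Proofs of Section 3

**Proof of Theorem 3.6.** With probability $\frac12$, let $x=0$ and $y=1$. Otherwise let $x=\sigma/(16d)$ and $y=0$, with $\sigma$ uniform in $\{\pm1\}^d$. Below, $x$ denotes such a negative point, so $|x|^2=1/(256d)$.

Fix $z$ with $|z|\ge\frac14$ and put $T=\langle\sigma,z\rangle/|z|$. The inequality $\sqrt{|z|^2+s}\le|z|+s/(2|z|)$ gives
$$|z-x|\le|z|-\frac{T}{16d}+\frac1{128d}.\tag{1}$$
The variable $T$ is symmetric, with $\mathbb ET^2=1$ and $\mathbb ET^4\le3$. Hölder's inequality gives $\mathbb E|T|\ge1/\sqrt3$, so $\mathbb ET_+\ge\frac14$. The Paley–Zygmund inequality gives $\Pr[T>\frac18]\ge\frac16(\frac{63}{64})^2>\frac2{13}$.

*Part 1.* Let $(Z,Q)$ belong to the agent at the origin. If $\mathbb EQ<\frac34$, the error is at least $\frac18$. Otherwise $\Pr[Q\ge\frac12]\ge\frac12$. Condition on an outcome with $Q\ge\frac12$.

- If $|Z|<\frac14$, then $Q-|Z-x|\ge\frac14-\frac1{16}$ for every negative $x$.
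- If $|Z|\ge\frac14$, then (1) and $Q\ge|Z|$ give $\mathbb E_x(Q-|Z-x|)_+\ge\frac1{64d}-\frac1{128d}=\frac1{128d}$.

By Lemma 2.5, $\mathbb E_xA(x)\ge\mathbb E_xU(x)\ge1/(256d)$. The negatives have mass $\frac12$, which proves the claim.

*Part 2.* The error of a single lottery is the average error of its classifiers, so fix a classifier. If the agent at the origin is rejected, the error is at least $\frac12$. Otherwise some $z$ with $|z|\le1$ is accepted. If $|z|<\frac14$, every negative can reach $z$ at cost below $1$. If $|z|\ge\frac14$, then by (1) every negative with $T>\frac18$ can. The error is therefore at least $\frac1{13}$. ∎

## B Missing Proofs of Section 4

**Lemma B.1 (Tie-Breaking).** If the costs are pairwise distinct, there is a menu indexed by reports $(\hat x,\hat g)$ in which the truth is every agent's unique optimal report.

*Proof.* We list centered vectors $Z_1,\dots,Z_K$. The first is a standard Gaussian. For each pair $g\ne g'$, choose $e$ with $c_g(e)\ne c_{g'}(e)$ and both at most $1$, and add the uniform vector on the segment $[-e,e]$. Its values to the two groups are $1-c_g(e)/(p+1)$ and $1-c_{g'}(e)/(p+1)$. So the vectors $\mu_g=(W_g(Z_l,0))_{l\le K}$ are pairwise distinct.

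On the report $(\hat x,\hat g)$, choose $l$ uniformly. With probability $\mu_{\hat g,l}$, issue the challenge $Z_l$ at $\hat x$. With probability $(1-\mu_{\hat g,l}^2)/2$, accept. These two probabilities sum to at most $1$, and in the remaining case we reject. By Lemma 3.2, the utility of the agent $(x,g)$ is at most
$$\frac1K\sum_l\Big(\mu_{\hat g,l}\mu_{g,l}+\frac{1-\mu_{\hat g,l}^2}2\Big)=\frac12+\frac{|\mu_g|^2-|\mu_{\hat g}-\mu_g|^2}{2K}.$$
Since $\mu_{\hat g,1}>0$, equality holds exactly when $\hat x=x$. The right side is maximized only at $\hat g=g$. ∎

**Proof of Theorem 4.2.** Write $\rho=\rho_m$ and $\eta=\eta_m$. Step 2 is possible because $a^{\hat g,0}\le\rho\le a\le1-\rho\le a^{\hat g,1}$. The mixed offer has $v_{\hat g}=U_{\hat g}$ and $v_g\le U_g$ for every $g$. Its first coordinate shows that $\sum_i\pi_i=a$.

Let the agent $(x,g)$ report $(\hat x,\hat g)$. By Lemmas 3.2 and 3.3, her utility from steps 3 and 4 is at most
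$$a\eta+(1-\eta)v_g+(1-a)\eta\le\eta+(1-\eta)U_g .$$
The truthful report attains this bound. By Lemma B.1 it is also the only maximizer of her utility from step 1, so it is her unique optimal report.

A truthful agent passes every challenge of step 3 almost surely. Outside step 1 she is therefore accepted with probability $a+(1-a)\eta$, as claimed. The error bound follows from the identity
$$|\rho+(1-2\rho)f-y|=\rho+(1-2\rho)|f-y|,\qquad y\in\{0,1\}.\qquad∎$$

**Proof of Theorem 4.3.** For $\omega\ge0$, let $F_\omega$ be the set of families of offers $(a^{g,y},v^{g,y})\in P^1_g$ such that
$$v^{g,y}_{g'}\le v^{g',y'}_{g'}+\omega\qquad\text{for all }g,g',y,y' .$$
These sets are compact and convex. As $\omega\downarrow0$ they decrease to $F_0$, which is the feasible set of the program for $\rho_1$.

Each $|a^{g,y}-y|$ is affine in the offer. By the minimax theorem, there is a probability vector $\lambda$ with $\sum\lambda_{g,y}|a^{g,y}-y|\ge\rho_1$ on $F_0$. Perturb $\lambda$ so that all its entries are positive, losing at most $\epsilon/2$. By compactness, there is an $\omega>0$ such that
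$$\sum_{g,y}\lambda_{g,y}|a^{g,y}-y|\ge\rho_1-\epsilon\quad\text{on }F_\omega.\tag{2}$$

The functions $\min(1,c_g)$ are uniformly continuous. Choose $x_0\ne x_1$ so close that $\min(1,c_g(z-x_0))$ and $\min(1,c_g(z-x_1))$ differ by at most $\omega$ for all $z$ and $g$. Draw $(x_y,g,y)$ with probability $\lambda_{g,y}$, and then flip the label with probability $\nu$. A halfspace that contains $x_1$ but not $x_0$ has non-strategic error $\nu$ in every group.

Fix a protocol. For the type $(x_y,g)$, with its pair $(Z,Q)$, let $(a^{g,y},v^{g,y})$ be the expectation of
$$\Big(Q,\ \big((Q-c_{g'}(Z-x_y))_+\big)_{g'}\Big).$$
This random vector is $0$ when $Q=0$. Otherwise it equals $Q\cdot o(g,E,t)$, where $E$ is a line containing $Z-x_y$ and $t=c_g(Z-x_y)/Q$. By Lemma 2.5, $t\le1$. So the vector lies in $P_g^1$, and so does its expectation. Lemma 2.5 and the choice of $x_0,x_1$ also give
$$v^{g',y'}_{g'}=U(x_{y'},g')\ge\mathbb E\big(Q-c_{g'}(Z-x_{y'})\big)_+\ge v^{g,y}_{g'}-\omega .$$
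The family therefore lies in $F_\omega$. Since $a^{g,y}=A(x_y,g)$, inequality (2) shows that the overall error is at least
$$\nu+(1-2\nu)(\rho_1-\epsilon)\ge\rho_1+(1-2\rho_1)\nu-\epsilon .$$
Some group has at least this error. ∎

**Proof of Proposition 4.4.**

*Part 1.* Given such subspaces $E_g$, use the offers $0$ and $o(g,E_g,1)=(1,0)$. Conversely, suppose that $\rho_m=0$. Then $a^{g,0}=0$, which forces $U_g=0$ for every $g$. So the offer $(a^{g,1},v^{g,1})$ equals $(1,0)$. Any generator in its decomposition has $t\kappa_{g'}\ge1$ for all $g'$, and hence $\kappa_{g'}\ge1$.

*Part 2.* Replacing $E$ by a line inside it preserves $a$ and $v_g$, and it can only decrease the other coordinates. So $\rho_1\le\rho_m$.

Now assume categories of size $m$ and fix $u\neq0$. Consider the vectors $(\|u_1\|_q\xi,\dots,\|u_J\|_q\xi)$ for $\xi\in\mathbb R^m$, with each block padded by zeros. They form an $m$-dimensional subspace on which every ratio $c_{g'}/c_g$ equals its value at $u$. Hence $P_g^1\subseteq P_g^m$, and $\rho_m\le\rho_1$.

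*Part 3.* Write $s=s_m$ and $S=S_m$. Every generator of $P_1^m$ has $\kappa_2\le1-s$, and every generator of $P_2^m$ has $\kappa_1\le1/(1-S)$. Checking on generators and extending linearly, we get
$$v_2\ge sa+(1-s)v_1\ \text{ on }P_1^m,\qquad v_2\le Sa+(1-S)v_1\ \text{ on }P_2^m .$$
Every feasible solution therefore satisfies
$$sa^{1,1}+(1-s)U_1\le U_2\le Sa^{2,0}+(1-S)U_1 .$$
As $s\le S$ and $U_1\ge0$, this gives $s(1-\rho_m)\le S\rho_m$. That is, $\rho_m\ge\rho$, where $\rho=s/(s+S)$.

For the converse, let $E$ attain $s$ and let $E'$ attain $S$. Give group 1 the offers
$$0\qquad\text{and}\qquad(1-\rho)\,o(1,E,1)=(1-\rho)(1,0,s).$$
Give group 2 the offers
$$\rho\,o(2,E',1-S)=\rho(1,0,S)\qquad\text{and}\qquad(1-\rho)\,o(2,E',1-s)=(1-\rho)(1,0,s).$$
These are feasible with $U_1=0$ and $U_2=\rho S=(1-\rho)s$, and their value is $\rho$.

*Part 4.* Use variables $a^{g,y}\in[0,1]$, $r^{g,y}\in\mathbb R^J_{\ge0}$ and $U_g\ge0$. Minimize $\max_{g,y}|a^{g,y}-y|$ subject to
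$$a^{g,y}-\langle k_{g'},r^{g,y}\rangle\le U_{g'},\qquad\text{with equality for }g'=g .$$
The nonzero generators of $P_g^1$ are the vectors $(1,((1-\langle k_{g'},r\rangle)_+)_{g'})$ with $r\ge0$ and $\langle k_g,r\rangle\le1$. A feasible offer that puts weights $\pi_i$ on vectors $r_i$ gives the feasible variable $r=\sum_i\pi_ir_i$. Conversely, a feasible pair $(a,r)$ gives a feasible offer by putting weight $a$ on $r/a$, or the zero offer if $a=0$. ∎

## C Missing Proofs of Section 5

**Proof of Theorem 5.1.** For a type $\theta$ and a pair $(z,r)$, let $L$ denote the quantity under the infimum in $L_M(\theta)$.

*Part 1.* The menu contains a free lottery that accepts with probability $3\epsilon$. For each $(z,r)\in M$, it also contains the challenge $(r_1\xi_1,\dots,r_J\xi_J)$ at $z$. Here the $\xi_j$ are independent uniform unit vectors in their categories. The agent's cost $C$ of reaching the target satisfies
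$$C^2=L^2+\sum_j2k_jr_j\langle z_j-x_j,\xi_j\rangle .$$
A uniform unit vector in dimension at least $m$ satisfies $\mathbb Ee^{\langle u,\xi_j\rangle}\le e^{|u|^2/(2m)}$. Also, $\sum_j(2k_jr_j|z_j-x_j|)^2\le L^4$. A Chernoff bound gives
$$\Pr\big[|C^2-L^2|>\epsilon L^2\big]\le2e^{-m\epsilon^2/2}\le\epsilon .$$
We use three consequences.

- The challenge has utility at least $1-\mathbb EC\ge1-L$.
- If $L\ge1-\epsilon$, its utility is at most $1-(1-\epsilon)^2+\epsilon<3\epsilon$, so it is never chosen.
- If $L<1-\epsilon$, then $C\le(1+\epsilon)L<1$ with probability at least $1-\epsilon$.

Utility is continuous in $(z,r)$, and the pairs in $M$ with $L\le1$ form a compact set, so an optimal choice exists. If $L_M(\theta)\ge1-\epsilon$, the agent takes the free lottery. If $L_M(\theta)<1-3\epsilon$, some challenge is better than the free lottery. She then takes one with $L<1-\epsilon$ and passes it with probability at least $1-\epsilon$.

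*Part 2.* Let $A(\theta)\ge1-\epsilon$ and write $Z=Z_\theta$, which is bounded by Lemma 2.5. Put $z=\mathbb EZ$ and $r_j^2=\mathbb E|Z_j-z_j|^2$. Let $M$ be the closure of the set of all pairs $(z,r)$ obtained in this way.

For any type, the value $L^2$ at this pair is her expected squared cost of reaching $Z$. For $\theta$ itself this is at most $1$, by Lemma 2.5. For a type $\theta'$ with $A(\theta')\le\epsilon$, the same lemma and Jensen's inequality give
$$\epsilon\ge U(\theta')\ge\mathbb EQ_\theta-L\ge1-\epsilon-L .$$
So $L\ge1-2\epsilon$, and this bound passes to the closure. ∎

**Proof of Theorem 5.2.** Write $w=|w|e$ with $|e|=1$. Let $Z$ be uniform in the unit ball of $e^\perp$, and let $R=|Z|$, so that $\mathbb ER=1-1/d$. Define a norm on $\mathbb R^2$ by
$$N(a,r)=\frac{\mathbb E\sqrt{a^2+r^2R^2}}{\mathbb ER}\ \ge\ \sqrt{a^2+r^2}.$$
Its dual norm satisfies $N^*(|w|,0)\le|w|\le\alpha$. By continuity, there is a $\gamma\ge0$ with $N^*(|w|,\gamma)=\alpha$.

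The menu contains a free lottery that accepts with probability $1/d$. It also contains the challenge $rZ$ at $z$ whenever $r\ge0$ and $\langle w,z\rangle+b+\gamma r\ge0$.

Fix an agent and write $z-x=ae+u$ with $u\perp e$. Whether the challenge is on the menu does not depend on $u$. Its utility is
$$V(a,r,u)=\int_0^1\Pr\big[|u+rZ|^2<\tau^2s^2-a^2\big]\,ds .$$
Two balls overlap most when they are concentric, so the integrand is maximized at $u=0$. There are two cases.

- Suppose that $a^2+r^2\ge\tau^2$. Then $N(a,r)\ge\tau$. The cost at $u=0$ is at least $R$, so $V\le1/d$.
- Suppose that $a^2+r^2<\tau^2$. At $u=0$ the agent passes surely, and $V=1-(1-1/d)N(a,r)/\tau$. Any $u\ne0$ is strictly worse, because the integrand then falls below $1$ for $s$ slightly above $\sqrt{a^2+r^2}/\tau$.

So some challenge beats the free lottery exactly when the menu contains a pair with $N(a,r)<\tau$. In that case the agent minimizes $N$ over the available pairs, takes $u=0$, and is accepted surely. Otherwise she takes the free lottery.

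A pair is available when $\langle w,x\rangle+b+|w|a+\gamma r\ge0$. The supremum of $|w|a+\gamma r$ over $N(a,r)<\tau$ and $r\ge0$ equals $\alpha\tau$ and is not attained. Hence an available pair with $N(a,r)<\tau$ exists if and only if $\langle w,x\rangle+b+\alpha\tau>0$. ∎
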